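# CONVERGENCE OF DISCRETE APPROXIMATIONS OF SYSTEMS OF CONVEX DIFFERENTIAL INEQUALITIES WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bolza problem with autonomous convex differential inequalities of second (or any) order is discretized by replacing derivatives with difference quotients, the inequalities being kept exactly. We determine the limit of this procedure without any Slater, inward pointing or Lipschitz condition. With backward differences, every feasible arc is a strong limit of exactly feasible discrete trajectories, for all horizons outside a countable set. With forward differences, the outcome is governed by a face $F$ of the constraint set and a critical time $T_+$, both defined by the continuous problem. Under linear growth, the discrete problems are infeasible for small steps $\delta$ beyond $T_+$. Before $T_+$ they converge to the problem with constraint set $F$, at the Hausdorff rate $\sqrt{\delta\log(1/\delta)}$, and the exponent $1/2$ is best possible. For linear inequalities this limit is the original problem, so that solvability of the scheme implies its convergence.

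**Key words:** Differential inequality, Discrete approximation, State constraint, Face, Convergence rate.

## 1. Introduction and Needed Facts

In the paper [1], Mahmudov and Demir Saglam study a Bolza problem with constraints $W_i(x,x',x'')\le0$ by the discretization method of the book [2]. They replace the derivatives by forward differences, derive optimality conditions for the discrete problem, and pass formally to the limit. The conditions so obtained are then verified to be sufficient. Whether the discrete problems converge to the continuous one, or have feasible points at all, is left open. The difficulty is that such a system may contain differential equations and state constraints of any order, and may leave no room for a discretization error.

The convergence results known to us either assume that there is such room or create it (see [3] for the unconstrained theory). In the paper [4], a first order estimate is proved under independence of the active constraints and coercivity. In the paper [5], it is proved for Lipschitz inclusions under an inward pointing condition. In the works [6,7], the constraints of the discrete problems are perturbed. In the paper [8], compatibility conditions are removed by inflating the Euler scheme, and it is asked whether a rate can be obtained under conditions substantially weaker than those of [5].

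We settle the convergence problem for convex autonomous inequalities with Cauchy data and free right end, which is the convex setting of [1]. Nothing is relaxed and no constraint qualification is imposed. Only countably many horizons are excluded for the backward scheme, and one for the forward scheme. In particular, we answer the question of [8] for this class.

The starting point is the classical fact that Poisson and Gamma kernels turn derivatives into differences (see, for example, [9]). Related positivity properties of difference schemes, for a fixed linear equation, are studied in [10,11]. In the recent paper [12], a similar asymmetry between explicit and implicit Euler bounds is found for lower exponents of positive switched systems. Our criterion for linear inequalities resembles the positivity condition in the characterization of phase-type distributions [13], and the passage to a face recalls facial reduction [14]. The main obstacle here is that these kernels have unbounded support, while a feasible trajectory need not continue beyond the horizon. Most of the work goes into absorbing their tails exactly.

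In Section 2, the continuous and discrete problems are formulated.

In Section 3, convergence of the backward scheme is proved (Theorems 3.1 and 3.2).

In Section 4, the face $F$ and the time $T_+$ are introduced, and a reference arc is constructed.

In Section 5, the limit of the forward scheme is determined (Theorem 5.1). Linear inequalities and optimal values are then treated, and examples show that the results are sharp.

In what follows, $c$ denotes various positive constants independent of the step $\delta\in(0,1]$. For functions and sequences in $\mathbb R^d$ we write
$$Zx(t)=(x(t),x'(t)),\qquad \Delta x_k=\frac{x_{k+1}-x_k}{\delta},\qquad \nabla x_k=\Delta x_{k-1},\qquad Zx_k=(x_k,\Delta x_k).$$

**Definition 1.1** [15] A convex subset $F$ of a convex set $C$ is a face if it contains the points of $C$ entering any strictly positive convex combination that lies in $F$.

Faces of closed sets are closed. If $F$ is the smallest face containing a set $P$, then $\operatorname{ri}\operatorname{conv}P\subset\operatorname{ri}F$.

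**Definition 1.2** Let $K\ni0$ be a convex cone with linear span $L\ne K$. The depth of $z\in K$ is $\operatorname{dep}z=\operatorname{dist}(z,L\setminus K)$. Any lower bound on $\operatorname{dep}z$ is understood to include the assertion $z\in K$.

The depth is positively homogeneous and superadditive, and it is positive exactly on $\operatorname{ri}K$. If $e\in L$ and $|e|<\operatorname{dep}z$, then $\operatorname{dep}(z+e)\ge\operatorname{dep}z-|e|$.

**Definition 1.3** For $t\ge0$, the Poisson and Gamma kernels are
$$p_k(t)=e^{-t/\delta}\frac{(t/\delta)^k}{k!}\quad(k\ge0),\qquad \gamma_k(t)=\frac{p_{k-1}(t)}{\delta}\quad(k\ge1).$$

The weights $p_k(t)$ on the points $k\delta$ have mean $t$ and variance $t\delta$. The probability density $\gamma_k$ has mean $k\delta$ and variance $k\delta^2$.

**Lemma 1.1** (a) If $x_k$ grows at most geometrically and $X(t)=\sum_kp_k(t)x_k$, then $ZX(t)=\sum_kp_k(t)Zx_k$.

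(b) Let $x$ be locally absolutely continuous, with $Zx(t)=O(e^{bt})$ for large $t$ and some $b<1/\delta$. If $x_0=x(0)$ and $x_k=\int_0^\infty\gamma_kx\,dt$, then $(x_k,\nabla x_k)=\int_0^\infty\gamma_kZx\,dt$.

(c) For $t,k\delta\in[0,T]$ we have $p_k(t)\le\exp(-(t-k\delta)^2/(2T\delta))$.

(d) Fix $b\ge0$ and an integer $\nu\ge0$. If $0\le t\le T_1<T_2\le\min\{T,(l-\nu)\delta\}$ and $T_1>0$, then
$$\sum_{k\ge l}p_k(t)(1+b\delta)^k\le c\,(t/\delta)^\nu\exp\Big(-\frac{(T_2-T_1)^2}{2T\delta}\Big),\qquad c=c(b,\nu,T).$$

(e) For $g\in L^1(0,\infty)$, the step function equal to $\int\gamma_kg$ on $((k-1)\delta,k\delta)$ has $L^1$ norm at most $\|g\|_1$, and tends to $g$ in $L^1(0,T)$.

*Proof.* Parts (a) and (b) follow from $p_k'=(p_{k-1}-p_k)/\delta$, where $p_{-1}=0$, by summation or integration by parts.

For (c), use $k!\ge(k/e)^k$ and the inequality $s\log(s/t)-s+t\ge(s-t)^2/(2T)$, valid for $s,t\in(0,T]$.

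For (d), use $p_k(t)\le(t/\delta)^\nu p_{k-\nu}(t)$. With $\rho=T_2/T_1$,
$$\sum_{j\ge l-\nu}p_j(t)(1+b\delta)^j\le\rho^{-T_2/\delta}\exp\big(T_1(\rho(1+b\delta)-1)/\delta\big),$$
and the same inequality applies.

In (e), the bound holds because $\delta\sum_k\gamma_k=1$. Convergence is clear for continuous $g$ with compact support, and follows in general by density. □

## 2. Problem Statement

Let $W_1,\dots,W_m$ be continuous convex functions on $\mathbb R^{3n}$, and consider the system
$$W_i(u(t),u'(t),u''(t))\le0\ \text{ a.e. on }[0,T],\qquad u(0)=\upsilon_0,\quad u'(0)=\upsilon_1.\tag{1}$$
Put $x=(1,u,u')\in\mathbb R^d$ and $a=(1,\upsilon_0,\upsilon_1)$. Then (1) reads $Zx\in C$, $x(0)=a$, where $C$ consists of the points $((1,u,u_1),(0,u_1,u_2))$ with all $W_i(u,u_1,u_2)\le0$.

From now on, $C$ is **any closed convex set** of pairs $(x,v)\in\mathbb R^{2d}$ whose first coordinates satisfy $x^0=1$, $v^0=0$, and $a^0=1$. This covers systems of every order. For $G\subset C$, let $S_T(G)$ be the set of absolutely continuous arcs on $[0,T]$ with $x(0)=a$ and $Zx\in G$ a.e. The continuous problem is
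$$\text{(PC)}\qquad\text{minimize }\int_0^T\big[f(x(t),t)+\Phi(Zx(t))\big]dt+q(x(T))\quad\text{over }S_T(C).$$
Here $f$ and $q$ are continuous, not necessarily convex, and $\Phi:\mathbb R^{2d}\to[0,\infty)$ is convex.

A sequence $x_0=a,x_1,\dots,x_N$ is a *forward chain* if its *links* $z_k=Zx_k$, $0\le k<N$, lie in $C$. It is a *backward chain* if its links $z_k=(x_k,\nabla x_k)$, $1\le k\le N$, lie in $C$. For the system (1) these conditions mean, respectively,
$$W_i(u_k,\Delta u_k,\Delta^2u_k)\le0\qquad\text{and}\qquad W_i(u_k,\nabla u_k,\nabla^2u_k)\le0 .$$

For a chain *on* $[0,T]$ we fix $N=N(\delta)$ with $0\le T-N\delta\le2\delta$. We identify the chain with its piecewise linear interpolant, continued as a constant to $T$. The discrete problems are
$$(\mathrm{PD}^\pm)\qquad\text{minimize }\ \delta\sum_k\big[f(x_k,k\delta)+\Phi(z_k)\big]+q(x_N)$$
over forward $(+)$ or backward $(-)$ chains, the sum running over the links. For $\Phi=0$ and $N\delta=1-\delta$, the problem $(\mathrm{PD}^+)$ is problem (20) of [1], up to two terms of order $\delta$ in the cost.

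The following conditions serve only for compactness, and are assumed only where stated.

**Condition $H_1$** $|v|\le c|x|$ on $C$. For (1), this means $|u''|\le c(1+|u|+|u'|)$ on the constraint set.

**Condition $H_2$** The functions $f$ and $q$ are bounded below, and $|v|\le c|x|+\omega(\Phi(x,v))$ on $C$, where $\omega\ge0$ is nondecreasing and $\omega(s)/s\to0$ as $s\to\infty$.

Under $H_1$, Gronwall's inequality shows that all feasible arcs, and all chains with small steps, are uniformly Lipschitz on $[0,T]$.

**Lemma 2.1** Let $G\subset C$ be closed and convex. Suppose that chains on $[0,T]$ with $\delta\to0$ converge uniformly to an absolutely continuous $x$, and that all their links except the last $d$ lie in $G$. Then $x\in S_T(G)$.

*Proof.* Averaging the links over $[s,t]\subset(0,T)$ and passing to the limit gives $(t-s)^{-1}\int_s^tZx\in G$. Now let $t\to s$ at a Lebesgue point. □

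We also need a standard construction of linear control theory [16]. Given a subspace $L\subset\mathbb R^{2d}$, call a subspace $E\subset\mathbb R^d$ *viable* if for each $x\in E$ there is $v\in E$ with $(x,v)\in L$. The sum $V$ of all viable subspaces is viable. Choose a linear map $A:V\to V$ with $(x,Ax)\in L$ for $x\in V$, and put
$$U=\{h\in V:(0,h)\in L\},\qquad \mathcal R=U+AU+\dots+A^{d-1}U.$$

**Lemma 2.2** (a) Let $y$ be absolutely continuous on a nondegenerate compact interval, with $Zy\in L$ a.e. Then $y(t)\in V$ for all $t$, and $y'-Ay\in U$ a.e. If $y$ vanishes at the left end, then $y(t)\in\mathcal R$.

(b) For each $e\in\mathcal R$ there are $y_0=0,y_1,\dots,y_d=e$ with $Zy_k\in L$ and $|Zy_k|\le c\delta^{-d}|e|$ for $k<d$.

*Proof.* (a) The span of the values of $y$ contains $y'(t)$ a.e., and is therefore viable. The rest follows from the definition of $U$ and the variation of constants formula.

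(b) Write $e=\sum_{i<d}A^ih_i$ with $h_i\in U$ and $|h_i|\le c|e|$. Expanding $A^i=\delta^{-i}((I+\delta A)-I)^i$ gives
$$e=\delta\sum_{k<d}(I+\delta A)^{d-1-k}\bar h_k,\qquad \bar h_k\in U,\quad|\bar h_k|\le c\delta^{-d}|e|.$$
Take $\Delta y_k=Ay_k+\bar h_k$. □

## 3. Convergence of the Backward Scheme

**Theorem 3.1** Let $x\in S_{T'}(C)$ with $T'>T$. Then for all small $\delta$ there are backward chains on $[0,T]$ which converge to $x$ in $W^{1,1}(0,T)$. If $x$ is Lipschitz, their uniform distance from $x$ is $O(\sqrt\delta)$.

*Proof.* For $s\in(T,T']$, let $L(s)$ be the smallest subspace containing $Zx(t)$ for a.e. $t\in[T,s]$. These subspaces increase with $s$. Hence there is $T_2>T$ such that $L(s)$ is one subspace $L$ for all $s\in(T,T_2]$. Fix $T_1\in(T,T_2)$.

The map $\psi\mapsto\int_T^{T_1}\psi\,Zx\,dt$ sends $L^\infty(T,T_1)$ onto $L$, since otherwise a proper subspace of $L$ would contain $Zx$ a.e. on $[T,T_1]$. So every $e\in L$ is the image of some $\psi$ with $\|\psi\|_\infty\le c|e|$.

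By Lemma 2.2(a) we may redefine $x(t)=e^{(t-T_2)A}x(T_2)$ for $t\ge T_2$. There $Zx\in L$ and $|Zx|\le ce^{bt}$ for some $b$, and still $x^0\equiv1$. Put $x_0=a$ and $x_k=\int\gamma_kx$. By Lemma 1.1(b),
$$(x_k,\nabla x_k)=\int_0^{T_2}\gamma_kZx\,dt+e_k,\qquad e_k=\int_{T_2}^\infty\gamma_kZx\,dt\in L.$$

For $k\delta\le T$ we have $(\log\gamma_k)'\le(T/t-1)/\delta$. Thus $\gamma_k\ge\gamma_k(T_1)$ on $[T,T_1]$, while
$$\gamma_k(t)\le\gamma_k(T_1)e^{-\kappa(t-T_1)/\delta}\quad(t\ge T_1),\qquad\kappa=1-T/T_1.$$
Consequently
$$|e_k|\le c\,\gamma_k(T_1)\,e^{-\kappa(T_2-T_1)/\delta}\qquad(1\le k\le N).\tag{2}$$

Represent $e_k$ by $\psi_k$ as above, and extend $\psi_k$ by zero. For small $\delta$, the estimate (2) gives $\gamma_k+\psi_k\ge0$ for all $k\le N$, and
$$(x_k,\nabla x_k)=\int_0^{T_2}(\gamma_k+\psi_k)Zx\,dt.$$
The first coordinate shows that this weight has integral one. Hence $(x_k,\nabla x_k)\in C$.

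Since $\gamma_k\le1/\delta$, the vectors $e_k$ are exponentially small. Lemma 1.1(e), applied to $x'1_{[0,T_2]}$, gives convergence in $W^{1,1}$. The last assertion follows from $\int\gamma_k(t)|t-k\delta|\,dt\le\sqrt{T\delta}$. □

**Theorem 3.2** There is a countable set $\mathcal E$, depending only on $C$ and $a$, such that for $T\notin\mathcal E$ every arc of $S_T(C)$ is a $W^{1,1}$ limit of backward chains as $\delta\to0$.

If also $H_1$ holds and $T\notin\mathcal E$, the sets of backward chains converge to $S_T(C)$ in the Hausdorff distance of the uniform norm. They are empty for small $\delta$ when $S_T(C)$ is empty.

*Proof.* For each vector polynomial $g$ with rational coefficients put
$$\rho_g(T)=\inf\Big\{\int_0^T|x'-g|\,dt:\ x\in S_T(C)\Big\}\in[0,\infty].$$
This function is nondecreasing. Let $\mathcal E$ be the countable set of points at which some $\rho_g$ is discontinuous.

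Let $T\notin\mathcal E$, $x\in S_T(C)$ and $\varepsilon>0$. Choose $g$ with $\int_0^T|x'-g|<\varepsilon$. Then $\rho_g(T')<\varepsilon$ for some $T'>T$, so there is $\bar x\in S_{T'}(C)$ with $\int_0^T|x'-\bar x'|<2\varepsilon$. Theorem 3.1 applies to $\bar x$, which proves the first assertion. The second follows from it by the Arzelà–Ascoli theorem and Lemma 2.1. □

## 4. The Limit Face and the Reference Arc

**Definition 4.1** An *admissible germ* is a real analytic arc $x$ on some $[0,\tau]$, $\tau>0$, such that $x(0)=a$ and $Zx([0,\tau])$ lies in a polytope contained in $C$. The *limit face* $F$ is the smallest face of $C$ containing $Zx([0,\tau])$ for every admissible germ. If there are no such germs, $F=\emptyset$.

**Definition 4.2** A $C^1$ arc on $[0,T]$ is *strict* if $x(0)=a$ and $Zx(t)\in\operatorname{ri}F$ for all $t\in(0,T]$. The *critical time* $T_+\in[0,\infty]$ is the supremum of those $T$ for which a strict arc exists. If $F=\emptyset$, then $T_+=0$.

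For $F\ne\emptyset$, let $K=\{\lambda z:\lambda\ge0,\ z\in F\}$ and $L=\operatorname{span}F$. From now on the depth refers to $K$, and $V,A,U,\mathcal R$ refer to $L$. The sets $F$ and $\operatorname{ri}F$ are the sections of $K$ and $\operatorname{ri}K$ by the hyperplane $x^0=1$.

A link $Zx_l$ of a forward chain $x_0,\dots,x_N$, of any step and length, is called *persistent* if $l\le N-d$.

**Lemma 4.1** If $Zx_l$ is persistent, then $Zx_l\in F$ and $x_l\in V$. Moreover, there are $m>l$, an entire arc $\xi$ with $\xi(0)=a$, and for each $\delta$ a sequence $\xi_k$ with $\xi_0=a$, such that
$$Z\xi(t)=\sum_{j<m}\frac{t^j}{j!}g_j(t)z_j,\qquad Z\xi_k=\sum_{j<m}\binom kj\delta^j\big(g_j(k\delta)+O(\delta)\big)z_j.\tag{3}$$
Here $z_j\in F$ are links of the given chain, the $g_j$ are entire with $g_j(0)>0$, and $O(\delta)$ is uniform for $k\delta$ in bounded intervals.

*Proof.* Let $\varepsilon$ be the step of the given chain. The vectors $x_l\ne0,x_{l+1},\dots,x_{l+d}$ are linearly dependent. Hence $x_m\in\operatorname{span}(x_0,\dots,x_{m-1})$ for some $m$ with $l<m\le l+d$.

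Let $B$ be the matrix with columns $x_0,\dots,x_{m-1}$, and let $e_0,\dots,e_{m-1}$ be the standard basis of $\mathbb R^m$. Choose $H$ with $He_j=e_{j+1}$ for $j<m-1$ and $BHe_{m-1}=x_m$. For $Q=(H-I)/\varepsilon$ we have $(Be_j,BQe_j)=z_j$. Put
$$\xi(t)=Be^{tQ}e_0,\qquad\xi_k=B(I+\delta Q)^ke_0.$$

The coordinate $(Q^ie_0)_j$ vanishes for $i<j$ and equals $\varepsilon^{-j}$ for $i=j$. This gives the first formula in (3), with
$$g_j(t)=\sum_{i\ge0}\frac{j!}{(i+j)!}(Q^{i+j}e_0)_j\,t^i.$$
By the binomial formula, the second is obtained on replacing $t^i$ by $\prod_{s=0}^{i-1}((k-j-s)\delta)_+$. For $t=k\delta$ this changes $t^i$ by at most $i(i+j)\delta t^{i-1}$, and these changes contribute $O(\delta)$ to the series.

Since $v^0=0$ on $C$, the first coordinates of $\xi$ and $\xi_k$ equal one. So the coefficients in (3) sum to one, and for small $t>0$ the point $Z\xi(t)$ is a strictly positive convex combination of the $z_j$. Thus $\xi$ is an admissible germ, and all $z_j$ with $j<m$ lie in $F$. Finally, the range of $B$ is viable, so $x_l\in V$. □

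**Lemma 4.2** The face $F$ is the smallest face containing all persistent links. If $C$ is polyhedral and a $C^\infty$ feasible arc exists on some interval, then $F\ne\emptyset$.

*Proof.* Let $F'$ be that smallest face. By Lemma 4.1, $F'\subset F$.

Conversely, let $x$ be an admissible germ with polytope $P=\{z:x^0=1,\ \ell_i(z)\ge0\}$, the $\ell_i$ being linear. Put
$$s_i=\ell_i(Zx),\qquad x_k=\sum_j\binom kj\delta^jx^{(j)}(0).$$
Then $\ell_i(Zx_k)=\sum_j\binom kj\delta^js_i^{(j)}(0)$. Either all derivatives of $s_i$ vanish at $0$, or the first nonzero one is positive. Let $l$ exceed the orders of all these first nonzero derivatives.

For small $\delta$, the sequence $x_0,\dots,x_{l+d}$ is a forward chain with links in $P$. Moreover $\ell_i(Zx_l)>0$ unless $s_i\equiv0$. So every face of $P$ containing $Zx_l$, in particular $F'\cap P$, contains all points $Zx(t)$. Hence $F\subset F'$.

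For polyhedral $C$ and smooth $x$, the same construction with $P=C$ gives a persistent link. □

The next proposition provides an arc whose depth survives both a short delay and discretization.

**Proposition 4.1** Let $F\ne\emptyset$. Then $T_+>0$, and there is an integer $\nu\ge0$ with the following property. For each $T<T_+$ there are a strict $C^\infty$ arc $\xi$ on $[0,T]$, forward chains $\xi_k$ on $[0,T]$ for small $\delta$, and a constant $c_1$, such that $|Z\xi_k-Z\xi(k\delta)|\le c\delta$. Moreover, for small $\eta\ge\delta$ and $\theta=c_1\eta$,
$$\operatorname{dep}Z\xi(t)\ge ct^\nu,\qquad\operatorname{dep}Z\xi_k\ge c\delta^\nu\quad(k\ge\nu),\tag{4}$$
$$\operatorname{dep}\big[Z\xi(t)-(1-\theta)Z\xi(s)\big]\ge c\eta t^\nu\qquad(0\le s\le t\le s+2\eta),\tag{5}$$
$$\operatorname{dep}\big[Z\xi_k-(1-\theta)Z\xi(s)\big]\ge c\eta\delta^\nu\qquad(s\ge0,\ \ \nu\delta\le k\delta-s\le2\eta).\tag{6}$$
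The constants do not depend on $\eta$.

*Proof. Step 1: a short interval.* By Lemma 4.2, a convex combination of finitely many persistent links lies in $\operatorname{ri}F$. Average the corresponding arcs and sequences of Lemma 4.1. We obtain an entire arc $\xi^*$ and sequences $\xi_k^*$ with
$$Z\xi^*(t)=\sum_j\frac{t^{\nu_j}}{\nu_j!}g_j(t)b_j,\qquad Z\xi_k^*=\sum_j\binom k{\nu_j}\delta^{\nu_j}\big(g_j(k\delta)+O(\delta)\big)b_j.$$
The sums are finite, $b_j\in F$, $g_j(0)>0$ and $\sum_jb_j\in\operatorname{ri}K$. Hence $\operatorname{dep}\sum\alpha_jb_j\ge c\min\alpha_j$ whenever all $\alpha_j\ge0$.

Put $\nu=\max\nu_j$, and choose $\tau\le1$ with all $g_j>0$ on $[0,\tau]$. On this interval $\xi_k^*$ is a chain and (4) holds. In particular $\xi^*$ is strict there, so $T_+>0$.

For $c_1$ large and $|t-s|\le2\eta$ we have
$$g_j(t)+O(\delta)-(1-\theta)g_j(s)\ge\theta g_j(s)-O(\eta)\ge c\eta.$$
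In (5), $t^{\nu_j}\ge s^{\nu_j}$. In (6), $\binom k{\nu_j}\delta^{\nu_j}\ge\max\{\delta^{\nu},s^{\nu_j}/\nu_j!\}$. Comparing coefficients proves (5) and (6) for $\xi^*$ on $[0,\tau]$.

*Step 2: the whole interval.* Let $x$ be strict on $[0,T]$. We may assume $\tau\le T$. Put $y=x-\xi^*$, extended by zero to $t<0$. Let $\phi$ be a smooth probability density supported in $[\eta,2\eta]$, and set
$$\xi=\xi^*+(1-\theta)\,\phi*y .$$
This arc is smooth and equals $\xi^*$ on $[0,\eta]$. Also $\xi^0\equiv1$ and $Z\xi\in L$. We have
$$Z\xi(t)=\int\phi(s)\big[Z\xi^*(t)-(1-\theta)1_{s<t}Z\xi^*(t-s)\big]ds+(1-\theta)\int_0^t\phi(s)Zx(t-s)\,ds.$$
By Step 1, $Z\xi(t)\in\operatorname{ri}K$ for $0<t\le\tau$. On $[\tau,T]$, $Z\xi\to Zx$ uniformly as $\eta\to0$. So $\xi$ is strict for a small value $\eta=\tau_1\le\tau$, which we now fix.

By Lemma 2.2(a), $\bar y=\xi-\xi^*$ solves $\bar y'=A\bar y+h(t)$, where $h$ is smooth, takes values in $U$ and vanishes on $[0,\tau_1]$. Put
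$$\bar y_0=0,\qquad\Delta\bar y_k=A\bar y_k+h(k\delta),\qquad\xi_k=\xi_k^*+\bar y_k.$$
Then $\xi_k^0=1$ and $Z\xi_k\in L$. The usual error estimate for Euler's method gives $|Z\xi_k-Z\xi(k\delta)|\le c\delta$.

On $[0,\tau_1]$ all assertions follow from Step 1. On $[\tau_1,T]$ the depth of $Z\xi$ is bounded below, so the $\xi_k$ form a chain and (4) holds. There the expressions in (5) and (6) equal $\theta Z\xi(t)+O(\eta)$, where $t=k\delta$ in (6) and the remainder lies in $L$. Enlarging $c_1$ completes the proof. □

## 5. The Limit of the Forward Scheme

**Theorem 5.1** (i) If $T<T_+$, every arc of $S_T(F)$ is a $W^{1,1}$ limit of forward chains as $\delta\to0$.

(ii) If uniformly bounded forward chains on $[0,T]$ exist for a sequence $\delta\to0$, then $T\le T_+$. Every absolutely continuous uniform limit of such chains lies in $S_T(F)$.

(iii) Let $H_1$ hold. If $T>T_+$, there are no forward chains on $[0,T]$ for small $\delta$. If $T<T_+$, the set $S_T^\delta$ of forward chains satisfies, in the uniform norm,
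$$\operatorname{dist}_H\big(S_T^\delta,S_T(F)\big)\le c\sqrt{\delta\log(1/\delta)}.$$

*Proof of (i).* We run the Gamma kernel backwards in time. Take $\xi$ and $\xi_k$ from Proposition 4.1, and put
$$\eta=\sqrt{\Lambda\delta\log(1/\delta)},\qquad\Lambda=18T(\nu+d+2),\qquad\theta=c_1\eta.$$
For $x\in S_T(F)$ let $y=x-\xi$, extended by zero to $t<0$. Define $y_N=y(N\delta-\eta)$, and for $k<N$
$$y_k=\int\kappa_k(\sigma)y(\sigma)\,d\sigma,\qquad\kappa_k(\sigma)=\gamma_{N-k}(N\delta-\eta-\sigma),$$
where $\gamma_j$ is taken to be zero at negative arguments. Lemma 1.1(b), applied to $s\mapsto y(N\delta-\eta-s)$, gives $Zy_k=\int\kappa_kZy$.

Let $I_k=[k\delta-3\eta/2,\ k\delta-\eta/2]\cap[0,T]$. For $\sigma\in[0,T]\setminus I_k$ and small $\delta$, Lemma 1.1(c) gives
$$\kappa_k(\sigma)\le\delta^{-1}e^{-\eta^2/(18T\delta)}=\delta^{\nu+d+1}.$$
Hence
$$Zy_k=\int_{I_k}\kappa_kZy\,d\sigma+e_k,\qquad e_k\in L,\quad|e_k|\le\delta^{\nu+d+1}\|Zy\|_1.\tag{7}$$

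For $k\le\nu+d$ the set $I_k$ is empty. Thus $y_{\nu+d}=O(\delta^{\nu+d+1})$, and $y_{\nu+d}\in\mathcal R$ by Lemma 2.2(a). We redefine $y_k=0$ for $k\le\nu$. By Lemma 2.2(b), we join $y_\nu=0$ to $y_{\nu+d}$ by links in $L$ of size $O(\delta^{\nu+1})$. Now put
$$x_k=\xi_k+(1-\theta)y_k,$$
so that $x_0=a$ and $x_k^0=1$.

For $k<\nu$ we have $Zx_k=Z\xi_k\in K$. For $\nu\le k<\nu+d$, the inclusion $Zx_k\in K$ follows from (4). For $k\ge\nu+d$, let $\rho_k=\int_{I_k}\kappa_k\le1$. By (7),
$$Zx_k=(1-\rho_k)Z\xi_k+\int_{I_k}\kappa_k\big[Z\xi_k-(1-\theta)Z\xi\big]d\sigma+(1-\theta)\int_{I_k}\kappa_kZx\,d\sigma+(1-\theta)e_k.$$
By (4) and (6), the first two terms together have depth at least $c\eta\delta^\nu$. The third lies in $K$, and the last is $o(\eta\delta^\nu)$. So all links lie in $F$.

Convergence in $W^{1,1}$ follows from Lemma 1.1(e) and the continuity of translations in $L^1$. If $x$ is Lipschitz, then $\int\kappa_k|\sigma-k\delta|\,d\sigma\le\eta+\sqrt{T\delta}$ gives
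$$\max_k|x_k-x(k\delta)|\le c\eta,\tag{8}$$
with $c$ depending on $x$ only through its Lipschitz constant.

*Proof of (ii).* By Lemma 4.1 the persistent links lie in $F$. So $F\ne\emptyset$, and the second assertion follows from Lemma 2.1.

Put $l=N-d$. Since $x_l\in V$, we may replace the end of the chain by the infinite sequence $x_k=(I+\delta A)^{k-l}x_l$, $k\ge l$. Its links $z_k=Zx_k$ satisfy, with $b=\|A\|$,
$$z_k\in F\quad(k<l),\qquad z_k\in L,\quad|z_k|\le c(1+b\delta)^k\quad(k\ge l).\tag{9}$$
Let $X=\sum p_kx_k$. Then $X(0)=a$, $X^0\equiv1$ and $ZX=\sum p_kz_k$.

Suppose that $T_+<T$. We shall construct a strict arc on an interval longer than $T_+$. Fix $T_+<T_1<T_2<T$ and put $\beta=(T_2-T_1)^2/(2T)$. Fix also a number
$$0<\eta<\min\{\beta/2,\ T_1-T_+,\ T_+/3\},$$
and let $T_0=T_+-\eta/2$.

Take the reference arc $\xi$ on $[0,T_0]$. By Lemma 2.2(a), $\xi'=A\xi+h(t)$ with $h(t)\in U$. Continue $\xi$ by freezing $h$ at $h(T_0)$. The continuation is $C^1$, with $Z\xi\in L$ and $\xi^0\equiv1$. Let $\phi$ be a smooth probability density supported in $[\eta,2\eta]$, and put
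$$Y(t)=Z\xi(t)+M\int_0^t\phi(s)Z\xi(t-s)\,ds .$$
For $t\le T_0$ the integral lies in $K$. For $T_0\le t\le T_0+\eta$ it involves only times in $[T_0-2\eta,T_0]\subset(0,T_0]$, so its depth is bounded below. By (4), we can therefore fix $M>0$, independent of $\delta$, such that
$$\operatorname{dep}Y(t)\ge ct^\nu\qquad(0<t\le T_0+\eta).$$

Let $y=\xi-X$, extended by zero to $t<0$, and define the $C^1$ arc
$$w=X+\varepsilon\,(y+M\phi*y),\qquad\varepsilon=\big(1+Me^{2\eta/\delta}\big)^{-1}.$$
Then $w(0)=a$, $w^0\equiv1$, and
$$Zw(t)=\varepsilon Y(t)+\sum_k\alpha_k(t)z_k,\qquad\alpha_k(t)=(1-\varepsilon)p_k(t)-\varepsilon M\int_0^t\phi(s)p_k(t-s)\,ds.$$
Since $p_k(t-s)\le e^{s/\delta}p_k(t)$, the choice of $\varepsilon$ gives $0\le\alpha_k\le p_k$. So the terms with $k<l$ lie in $K$.

By (9) and Lemma 1.1(d), for $t\le T_1$ the terms with $k\ge l$ sum to a vector of $L$ of norm at most $c(t/\delta)^\nu e^{-\beta/\delta}$. On the other hand, $\operatorname{dep}\varepsilon Y(t)\ge ct^\nu e^{-2\eta/\delta}$, and $2\eta<\beta$. Hence, for small $\delta$, the arc $w$ is strict on $[0,T_0+\eta]$. This contradicts $T_0+\eta>T_+$.

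*Proof of (iii).* Under $H_1$ the chains are uniformly bounded, so the first assertion follows from (ii).

Let $T<T_+$. By (8), every arc of $S_T(F)$ is within $c\eta$ of a chain, where $\eta$ and $\theta$ are as in (i). Conversely, take any chain, extend it as in (9), and form $X$. Let $y=X-\xi$ for $t\ge0$ and $y=0$ for $t<0$. Put
$$w(t)=\xi(t)+(1-\theta)y(t-\eta).$$
On $[0,\eta]$ we have $w=\xi$. For $t>\eta$ and $s=t-\eta$,
$$Zw(t)=\big[Z\xi(t)-(1-\theta)Z\xi(s)\big]+(1-\theta)\sum_{k<l}p_k(s)z_k+(1-\theta)\sum_{k\ge l}p_k(s)z_k.$$
The bracket has depth at least $c\eta t^\nu$ by (5), and the first sum lies in $K$. Lemma 1.1(d), with $T_1=T-\eta$ and $T_2=T-\eta/2$, bounds the last sum by
$$c\,t^\nu\delta^{\Lambda/(8T)-\nu}\le c\,\delta t^\nu.$$
Thus $w\in S_T(F)$ for small $\delta$.

The chain is uniformly Lipschitz. The variance of the Poisson weights and Lemma 1.1(d) show that $X$ is within $c\sqrt\delta$ of it on $[0,T-\eta]$. Hence $w$ is within $c\eta$ of it on $[0,T]$. □

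**Remark 5.1** Let $H_1$ hold, $S_T(C)\ne\emptyset$ and $T\ne T_+$. By Theorem 5.1, the forward chains converge to $S_T(C)$ if and only if $T<T_+$ and $S_T(F)=S_T(C)$.

For linear inequalities, such as those of [1, Corollary 5.3], the second condition is automatic.

**Theorem 5.2** Let $C$ be polyhedral.

(a) If $F\ne\emptyset$, then $S_T(F)=S_T(C)$ for every $T$.

(b) The time $T_+$ is the supremum of those $T$ for which there is a $C^\infty$ feasible arc along which each inequality is either an identity or strict throughout $(0,T]$.

(c) Let $H_1$ hold, and let forward chains on $[0,T']$ exist for some sequence $\delta\to0$. Then for each $T<T'$ they exist on $[0,T]$ for all small $\delta$, and converge to $S_T(C)$ at the rate $\sqrt{\delta\log(1/\delta)}$.

*Proof.* (a) Write $C=\{z:x^0=1,\ \ell_i(z)\ge0\}$, where $\ell_i(x,v)=\langle\ell_i^1,x\rangle+\langle\ell_i^2,v\rangle$ and the functionals $\pm v^0$ are among the $\ell_i$. Let $I_0$ index those $\ell_i$ that vanish on $F$. They cut $F$ out of $C$.

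Order the field $\mathbb R(\lambda)$ of rational functions by the sign at $+\infty$. Stiemke's theorem of the alternative holds over every ordered field. It gives one of two cases:

1. There is $\hat y\in\mathbb R(\lambda)^d$ with $\ell_i(\hat y,\lambda\hat y)\ge0$ for all $i\in I_0$, not all zero.
2. There are $\pi_i(\lambda)>0$, $i\in I_0$, with $\sum\pi_i(\lambda)(\ell_i^1+\lambda\ell_i^2)=0$.

Multiplying by a high power of $1/\lambda$, we may regard $\hat y$ and $\pi_i$ as Laplace transforms of entire functions $y$ and $m_i$ that vanish at $0$ to order at least $\nu+2$. The sign of a transform at $+\infty$ is the sign of the function for small $t>0$.

In case 1, take the arc $\xi^*$ from the proof of Proposition 4.1. For $i\notin I_0$ we have $\ell_i(Z\xi^*(t))\ge ct^\nu$ near $0$, by (4). Hence $\xi^*+y$ is an admissible germ on which some $\ell_i$ with $i\in I_0$ does not vanish. This contradicts the definition of $F$.

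So case 2 holds, and $\sum(m_i\ell_i^1+m_i'\ell_i^2)=0$. Let $x\in S_T(C)$. For $i\in I_0$ put
$$s_i=\ell_i(Zx)=\ell_i(Z(x-\xi^*))\ge0.$$
Since $x-\xi^*$ vanishes at $0$, integration by parts gives $\sum m_i*s_i=0$. All $m_i$ are positive on some interval $(0,\varepsilon]$. Hence all $s_i$ vanish a.e. on $[0,\varepsilon]$, then on $[0,2\varepsilon]$, and so on. Thus $x\in S_T(F)$.

(b) The reference arcs have the stated property. Conversely, let $x$ have it on $[0,T]$, and let $G$ be the face of $C$ defined by its identities. Then $Zx(t)\in\operatorname{ri}G$ for $t>0$. Lemma 4.2 and part (a), applied to $G$ in place of $C$, show that the limit face of $G$ is $G$ itself. So $x$ is strict for $G$. Theorem 5.1(i) for $G$ gives bounded chains on every shorter interval. These are also chains for $C$, and Theorem 5.1(ii) yields $T\le T_+$.

(c) Combine (a) with Theorem 5.1(iii). □

Let $\mu$ and $\mu_\delta^\pm$ be the optimal values of (PC) and $(\mathrm{PD}^\pm)$, and let $\mu_F$ be the value of (PC) over $S_T(F)$. An infeasible problem has value $+\infty$.

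**Corollary 5.1** Let $H_1$ or $H_2$ hold.

(a) $\mu_\delta^-\to\mu$ for all $T$ outside a countable set. This also holds whenever some optimal arc has a feasible continuation beyond $T$ along which $\Phi$ is integrable.

(b) $\mu_\delta^+\to\mu_F$ if $T<T_+$, and $\mu_\delta^+\to+\infty$ if $T>T_+$.

When the limit is finite, every sequence of discrete minimizers with $\delta\to0$ has a subsequence converging uniformly to a minimizer of the limit problem.

*Proof.* Consider chains of bounded cost with $\delta\to0$. Under $H_1$ their links are bounded. Under $H_2$ the sums $\delta\sum\Phi(z_k)$ are bounded, so the step functions $\omega(\Phi(z_k))$ are uniformly integrable. Gronwall's inequality then bounds the states, and the velocities are uniformly integrable.

In both cases a subsequence converges uniformly to an absolutely continuous $x$, and the links converge weakly in $L^1$ to $Zx$. Lemma 2.1, Theorem 5.1(ii) and weak lower semicontinuity of $\int\Phi$ give the lower bounds, including the case $T>T_+$.

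For the upper bounds, adjoin a state $\zeta$ with $\zeta(0)=0$ and $\zeta'\ge\Phi(x,x')$. This defines a closed convex set $\tilde C$. The part of $\tilde C$ lying over $F$ is a face which contains all admissible germs. For large $M$, the arc $(\xi^*(t),Mt)$ is an admissible germ entering its relative interior. So this face is the limit face of $\tilde C$. Strict arcs lift in the same way, so the critical time of $\tilde C$ is at least $T_+$.

Lift an arc of finite cost by $\zeta(t)=\int_0^t\Phi(Zx)$, and apply Theorem 3.1, 3.2 or 5.1(i) to $\tilde C$. The resulting chains converge uniformly and satisfy $\delta\sum\Phi(z_k)\le\zeta_N\to\zeta(T)$. This gives the upper bounds, and the assertion on minimizers follows. □

**Example 5.1** (The forward scheme may be infeasible.) Minimize $\int_0^1u\,dt$ subject to
$$u\ge0,\qquad|u''|\le2,\qquad u(0)=1/4,\qquad u'(0)=-1.$$
The optimal arc $((1/2-t)_+)^2$ continues for all time, so $\mu_\delta^-\to\mu$. A forward chain would satisfy $u_k\le(k\delta-1/2)^2-k\delta^2$, which is negative at the node nearest to $1/2$. Here $T_+=1/2$.

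**Example 5.2** (The forward scheme may have a wrong limit.) Minimize $-u(1)$ subject to
$$\sqrt{(u-u'')^2+2u'^2}\le u+u'',\qquad u''\le2,\qquad u(0)=u'(0)=0.$$
The first inequality means $u\ge0$, $u''\ge0$ and $u'^2\le2uu''$. The optimal arc is $t^2$, and $\mu_\delta^-\to\mu=-1$. The arc $t^3/6$ even satisfies both inequalities strictly on $(0,1]$. In a forward chain, however, $u_k=0$ forces $\Delta u_k=0$. So $\mu_\delta^+=0$ for every $\delta$, and $F$ is a single point.

**Example 5.3** (The restrictions in Section 3 are needed.) The system $u''=-2$, $u\ge0$, $u(0)=0$, $u'(0)=1$ is feasible on $[0,1]$. For $N\delta=1$ the backward scheme gives $u_N=-\delta$, so exceptional horizons do occur.

The system $u''=2$, $u\le t^2$ with zero Cauchy data is feasible, but has no backward chains, since $u_k=k(k+1)\delta^2$. So autonomy cannot be dropped. Taking $t$ as a state shows the same for convexity.

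**Example 5.4** (No Runge–Kutta method of higher order has the property of Theorem 3.1.) Consider the convex system
$$u_1''=0,\qquad u_2''=2,\qquad u_3''=-u_3,\qquad|u_3-\sin u_1|\le u_2-u_1^2,$$
with $u(0)=0$ and $u'(0)=(1,0,1)$. Its solution $(t,t^2,\sin t)$ exists for all time. After one step, a Runge–Kutta method of order at least two gives $u_1=\delta$ and $u_2=\delta^2$, so the inequality requires $u_3=\sin\delta$. But the computed $u_3$ is a rational function of $\delta$. Hence the inequality fails for all sufficiently small $\delta>0$. This is an analogue of the order barrier of [10].

**Example 5.5** (The exponent $1/2$ in Theorem 5.1 is best possible.) Fix an integer $r\ge2$, and put $m=2r+1$, $t_1=1/2$, $t_n=(t_{n-1}/8)^m$ and $\omega_n=t_n^{-r}$. Let $D\subset\mathbb R\times\mathbb C^2$ be the closed convex hull of the origin and the sets
$$D_n=\{(\zeta,y,v):\ \zeta\ge t_n^m,\ \ |y|\le t_n^{r+1},\ \ |v-i\omega_ny|\le t_n^r\}.$$
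On $[0,1]$ consider the system $\zeta^{(m)}=m!$, $(\zeta,y,y')\in D$, with zero Cauchy data. Since $|v|\le2t_n$ on $D_n$, condition $H_1$ holds. The points $(\zeta,0,0)$ with $\zeta>0$ are interior to $D$. So the arc $\zeta=t^m$, $y=0$ shows that $F=C$ and $T_+=\infty$. The arc with
$$y(t)=t_n^r\min\{(t-t_n)_+,\,t_n\}\,e^{i\omega_nt}$$
is also feasible, and has $|y|=t_n^{r+1}$ for $t\ge2t_n$.

For $n\ge2$, the convex inequalities
$$|y|\le t_n^{r+1}+\zeta/t_{n-1}^m,\qquad|v-i\omega_ny|\le t_n^r+2\omega_n\zeta/t_{n-1}^m$$
hold at the origin and on every $D_j$, hence on $D$. A forward chain has $\zeta_k\le(k\delta)^m$. For $k\delta\le4t_n$ it therefore satisfies
$$|y_k|\le2t_n^{r+1},\qquad|\Delta y_k-i\omega_ny_k|\le2t_n^r.$$

Take $\delta=24t_n^{2r-1}$ with $n$ large. Then
$$|y_{k+1}|\ge\sqrt{1+\delta^2\omega_n^2}\,|y_k|-2\delta t_n^r\ge(1+8\delta/t_n)|y_k|-2\delta t_n^r.$$
If $|y_k|\ge t_n^{r+1}/2$ at the first node after $2t_n$, then $|y_k|$ grows by at least $2\delta t_n^r$ per step. It would exceed $2t_n^{r+1}$ before the time $4t_n$, which is impossible. So the Hausdorff distance is at least
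$$t_n^{r+1}/2=c\,\delta^{(r+1)/(2r-1)},$$
and this exponent tends to $1/2$ as $r\to\infty$. No exponent above $1/2$ is therefore valid in all dimensions.

## 6. Conclusion

For convex autonomous differential inequalities, the validity of the discretization method depends on the direction of the differences. Backward differences converge to the original problem for all but countably many horizons, with no constraint qualification and no relaxation. Forward differences, which are those used in [1], converge before the critical time $T_+$ to the problem on the face $F$, and fail after it. For linear inequalities with linear growth, their solvability already implies convergence to the original problem on every shorter interval.

The results make no assertion at the single horizon $T=T_+$, and they do not cover exact terminal constraints. We also do not know whether the logarithm in Theorem 5.1 can be removed.
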